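\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{Approximation Rates for Input-Connected Multilayer Perceptrons with Monotone or Lipschitz Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Input-Connected Multilayer Perceptrons (IC--MLPs) attain the
optimal approximation rates of ReLU networks, up to logarithms, with every
continuous activation that is nonlinear and either monotone or Lipschitz on
some interval. For functions of smoothness $s$ on $[0,1]^n$, width $W$ and
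depth $L$ give uniform error $(WL)^{-2s/n}$, and error $\eps$ is reached with
$\eps^{-n/(3s)}$ neurons. Neither exponent can be improved for this class of
activations. If the activation also has a nonzero derivative at one point,
the same bounds hold for standard networks, and the rate $L^{-2s/n}$ is
attained at width $O(n)$. Otherwise input connections can give an exponential
saving: for a certain monotone sigmoidal activation, approximating $x^2$ takes
$O(\log^3(1/\eps))$ neurons with them and nearly $1/\eps$ neurons without them.
\end{abstract}

\section{Introduction}

The approximation theory of multilayer perceptrons (MLPs) asks two questions
about an activation function $\sigma$. Are networks built from $\sigma$ dense
in the continuous functions? If so, how large must they be to reach a given
accuracy? The first question has been answered under minimal hypotheses. The
optimal answers to the second rely on local smoothness of $\sigma$. This paper
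removes the smoothness.

\head{Universality.}
For continuous $\sigma$, shallow networks are dense exactly when $\sigma$ is
not a polynomial \cite{LLPS}. Gripenberg \cite{Gri} and Kidger and Lyons
\cite{KL} proved density at bounded width under local differentiability
assumptions. Ismailov \cite{Ism} studied the Input-Connected MLP (IC--MLP),
whose neurons all have access to the input. He proved that it is universal
exactly when $\sigma$ is nonlinear, which here and below means not affine.
He left open the rates of approximation, the roles of depth and width, the
number of neurons needed for a given accuracy, and the comparison with
standard MLPs. We address all four questions.

\head{Known rates.}
For ReLU networks of width $W$ and depth $L$, the optimal error for functions
of $n$ variables and smoothness $s$ is $(WL)^{-2s/n}$ up to logarithms
\cite{Yar,YZ,LSYZ,Sie,Nag}. Yarotsky and Zhevnerchuk \cite{YZ} and Zhang, Lu
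and Zhao \cite{ZLZ} transferred results of this kind to many other
activations; see also \cite{DS,LWWZ}. Such transfers use a corner or a nonzero
higher derivative of $\sigma$. These allow a fixed number of neurons to
imitate a ReLU or a product with unlimited accuracy.

No such imitation is known for a general Lipschitz or even $C^1$ function.
A monotone function may have derivative zero wherever it is differentiable,
so that even the usual way of copying a number to the next layer is lost.
Rough activations can be treated by convolution and discretization
\cite{LLPS,MM,SX,Ism}, but the resulting bound for a single product is a power
of the inverse accuracy. This is far too expensive for the optimal
constructions, which work with accuracy exponentially small in $L$.

\head{Overview of results.}
Let $\sigma$ be continuous, and suppose that on some interval it is nonlinear
and either monotone or Lipschitz.

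Theorem~\ref{th:circuit} shows that an IC--MLP uniformly approximates any
continuous function whose digits are computed by a Boolean circuit, with
polynomial overhead. Theorem~\ref{th:main}, the main result, gives the error
$(WL)^{-2s/n}$ and the neuron count $\eps^{-n/(3s)}$, up to logarithms. Both
exponents are optimal for ReLU. In this sense, no monotone or Lipschitz
nonlinearity is less efficient than ReLU.

Theorem~\ref{th:narrow} carries these bounds over to standard MLPs when
$\sigma$ has a nonzero derivative somewhere, and attains the rate $L^{-2s/n}$
at width $O(n)$. This applies to every nonlinear locally Lipschitz activation.
Theorem~\ref{th:compare} determines what is lost without such a derivative.
For $s\ge1$, the number of neurons that can be guaranteed for all our
activations is, up to logarithms, exactly
\[
\eps^{-n/(3s)}\ \text{ for IC--MLPs},\qquad
\eps^{-\max\{n/(3s),\,1\}}\ \text{ for standard MLPs}.
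\]

The proofs replace Taylor expansion of $\sigma$ by iteration. From four
neurons we obtain a monotone map with two attracting fixed points and a
repelling one between them. Its iterates turn real numbers into bits. Long
words of bits are stored as orbits of a second map. These orbits may be very
unstable, and the main point is that the irregularity of $\sigma$ responsible
for the instability also provides a correspondingly fast way to remove errors.

\head{Relation to existing constructions.}
Storing many bits in one weight is the bit extraction method of Bartlett,
Maiorov and Meir \cite{BMM}, brought to approximation theory by Yarotsky
\cite{Yar}. Related encodings appear in \cite{SS}, and in \cite{KS}, where
Koiran and Sontag obtained quadratic VC dimension for sigmoidal activations
with a point of nonzero derivative. Local Taylor polynomials and shifted grids
are used as in \cite{YZ,LSYZ}. Boolean circuits were related to $L^2$
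approximation by ReLU networks in \cite{VRPS}. Kong, Chen, Langer and
Schmidt-Hieber \cite{KCLS} showed that connections from the input improve
networks with the discontinuous Heaviside activation. Our two methods of
reading digits are the successive-approximation and flash converters of
electronics.

\section{IC--MLP Architecture and Admissible Activations}

An IC--MLP with input $\x\in\R^n$ and $d$ hidden layers computes
\[
\mathbf h_\ell=\sigma\big(V_\ell\mathbf h_{\ell-1}+A_\ell\x+\mathbf b_\ell\big)
\in\R^{N_\ell}\quad(1\le\ell\le d),\qquad
H(\x)=\langle\mathbf v,\mathbf h_d\rangle+\langle\mathbf a,\x\rangle+b,
\]
where $\mathbf h_0=0$ and $\sigma$ acts componentwise. Its \emph{depth} is
$d$, its \emph{width} is $\max N_\ell$, and its \emph{number of neurons} is
$\sum N_\ell$. It is a \emph{standard MLP} if $\mathbf a=0$ and $A_\ell=0$ for
$\ell\ge2$. The weights are unrestricted real numbers.

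We call a continuous function $\sigma:\R\to\R$ \emph{admissible} if there is a
compact interval $J$ on which $\sigma$ is not affine and its difference
quotients are bounded on at least one side. This includes every continuous
function that is nonlinear and monotone, or nonlinear and Lipschitz, on some
interval.

For $s=k+\beta$, with an integer $k\ge0$ and $0<\beta\le1$, let
$\mathcal H^s_n$ be the set of functions on $[0,1]^n$ whose partial
derivatives of order at most $k$ are bounded by $1$, and whose derivatives of
order $k$ are $\beta$-H\"older with constant $1$. The norm $\|\cdot\|$ is the
uniform norm on $[0,1]^n$.

We use two classical facts of real analysis.
\begin{enumerate}
\item[(F1)] Let $G$ be continuous and of bounded variation on a compact
interval. For almost every $\xi$, the set $\{G=\xi\}$ is finite, and at each of
its points $G$ has a nonzero derivative, finite or infinite
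\cite[Chapter IX]{Saks}.
\item[(F2)] Let $e$ be continuous and nondecreasing on a compact interval $V$,
with total increase $h$. Call $v\in V$ \emph{regular} if
$|e(v')-e(v)|\le|v'-v|$ for all $v'\in V$. The remaining points form a
relatively open set of measure at most $2h$. This is Riesz's rising sun
lemma, applied on each side.
\end{enumerate}

\section{Scalar Building Blocks}

From now on $\sigma$ is admissible, and constants may depend on it. Powers of
maps denote iterates.

\begin{lemma}\label{lem:S}
There are $\rho>0$, $c\in(0,1)$ and a continuous nondecreasing function $S$ on
$[-\rho,1+\rho]$ with the following properties.
\begin{enumerate}
\item $S$ is a uniform limit of standard MLPs of width at most $2$ and depth $2$.
\item $S$ fixes $0$, $c$ and $1$. Moreover, $S(t)<t$ on $(0,c)$ and $S(t)>t$
on $(c,1)$.
\item $S'(0)$ and $S'(1)$ exist in $[0,1)$, and $S'(c)$ exists in $(1,\infty]$.
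\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $\sigma$ by $-\sigma$ if necessary, assume that its difference
quotients on $J$ have a finite infimum $\lambda$. The function
$\tau(t)=\sigma(t)-\lambda t$ is nondecreasing and nonconstant on $J$. Its
derivative takes arbitrarily small values at interior points. Indeed, if
$\tau'\ge\kappa>0$ almost everywhere, all difference quotients of $\tau$ would
be at least $\kappa$.

If $\lambda\ne0$, it follows that $\sigma'(t_0)\ne0$ for some $t_0$. Then
\begin{equation}\label{eq:id}
\frac{\sigma(t_0+\delta t)-\sigma(t_0)}{\delta\,\sigma'(t_0)}\longrightarrow t
\qquad(\delta\to0)
\end{equation}
uniformly on compact sets. Thus, whether or not $\lambda=0$, the function
$\tau$ is a uniform limit of networks with one hidden layer of two neurons.

Fix interior points of differentiability $q_1,q_2$ with
$\tau(q_2)-\tau(q_1)=2h>0$. Take an interior point $p$ with $\tau'(p)$ small,
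and choose $q\in\{q_1,q_2\}$ with $|\tau(q)-\tau(p)|\ge h$. The function
\[
\psi(t)=\frac{\tau(q)-\tau(p+t(q-p))}{\tau(q)-\tau(p)}
\]
is nonincreasing near $[0,1]$ and interchanges $0$ and $1$. If $\tau'(p)$ is
small enough, then
\[
0\le\psi'(0)\psi'(1)\le|J|^2h^{-2}\tau'(p)\tau'(q)<1 .
\]
Hence $\varphi=\psi\circ\psi$ is nondecreasing near $[0,1]$, fixes $0$ and $1$,
and has derivative less than $1$ at both points.

For small $r>0$, the function $G(t)=\varphi(t)-t$ has signs $+,-,+,-$ at
$-r,r,1-r,1+r$. Choose $\xi$ as in (F1), so close to zero that $G-\xi$ has the
same signs. All zeros of $G-\xi$ in $[-r,1+r]$ are sign changes. At the first
three of them, $G'$ is negative, positive and negative, respectively. These
points are consecutive fixed points of $\varphi-\xi$. An increasing affine
conjugation sending the first to $0$ and the third to $1$ gives $S$.
\end{proof}

\head{Networks with activation $S$.}
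We say that we are in the \emph{copying case} if the identity on $[0,1]$, and
hence on every compact interval, is a uniform limit of standard MLPs of width
at most $2$ and depth $2$. By \eqref{eq:id}, this holds if $\sigma$ has a
finite nonzero derivative somewhere.

An \emph{$S$-network} is an IC--MLP with activation $S$, in which identity
neurons are also allowed in the copying case. We require that the arguments of
$S$ lie in its domain for \emph{all} inputs in the compact set under
consideration.

Every $S$-network is a uniform limit of IC--MLPs with activation $\sigma$, at
most twice the width, twice the depth, and at most four times as many neurons.
To see this, replace the layers one at a time, starting with the last. The part
already replaced is continuous on the whole Euclidean space. A sufficiently
accurate replacement of the preceding layer therefore changes the output as
little as we wish. No new input connections are created. It thus suffices to
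construct $S$-networks.

\head{Comparators and bits.}
Put $c_0=\min\{c,1-c\}$ and $\eta_0=c_0/100$. Under iteration of $S$, distances
from $c$ grow geometrically near $c$, and distances from $0$ and $1$ decay
geometrically near these points. On the rest of $[0,1]$, the quantity
$|S(t)-t|$ is bounded below. Hence for $0<\eta\le\eta_0$ there is
$k=O(\log(1/\eta))$ such that
\[
\Theta_\eta(t)=S^k(c+c_0\eta t),\qquad |t|\le1/\eta,
\]
is nondecreasing, takes values in $[0,1]$, and satisfies
\[
\Theta_\eta(t)\le\eta\ \ (t\le-\eta),\qquad
\Theta_\eta(t)\ge1-\eta\ \ (t\ge\eta).
\]
We call $\Theta_\eta$ a \emph{comparator}. It has width one. We write
$\Theta=\Theta_{\eta_0}$ and call the depth of $\Theta$ a \emph{tick}.

A \emph{$\delta$-bit} is a number in $[0,\delta]\cup[1-\delta,1]$; it
represents the nearest integer. For $\delta<c_0$, the map $S$ preserves each of
these two intervals, as well as $[0,1]$. A bit can therefore be \emph{carried}
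through any number of layers by one neuron per layer, with no loss of accuracy.

Our Boolean circuits are layered, and each gate is the AND or OR of two
possibly negated values from the preceding layer. A \emph{digital block} for a
Boolean map is an $S$-network that reads its inputs only in the first layer,
maps all inputs in $[0,1]$ to outputs in $[0,1]$, and maps $\eta_0$-bits to
$\eta_0$-bits representing the correct output. The gates
$\Theta(a+b-\frac32)$ and $\Theta(a+b-\frac12)$, with negation $1-a$, turn a
circuit of width $w$ and depth $T$ into a digital block of width $w$ and depth
$O(T)$.

\head{An exact gate.}
Choose $\theta\in[1.4,1.6]$ such that $\Theta$ is differentiable at $-\theta$,
$1-\theta$ and $2-\theta$. For $a,b\in D:=[-\frac14,\frac54]$, put
\[
g(a,b)=\frac{\Theta(a+b-\theta)-\Theta(a-\theta)-\Theta(b-\theta)+\Theta(-\theta)}
{\Theta(2-\theta)-2\Theta(1-\theta)+\Theta(-\theta)} .
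\]
This takes one tick. The last three values of $\Theta$ in the numerator lie in
$[0,\eta_0]$, so $|g(a,b)-\Theta(a+b-\theta)|\le6\eta_0$. Thus
\begin{equation}\label{eq:g}
g(D^2)\subset D,\qquad g(a,0)=g(0,b)=0,\qquad g(1,1)=1 .
\end{equation}
Since $g$ is bounded and is differentiable at the points of $\{0,1\}^2$, there
is $K\ge1$ with
\begin{equation}\label{eq:corner}
|g(a,b)-a'b'|\le K\max\{|a-a'|,|b-b'|\}\qquad(a,b\in D,\ a',b'\in\{0,1\}).
\end{equation}

\head{Removing errors.}
The map $a\mapsto\Theta_\delta(a-\frac12)$ turns $\eta_0$-bits into
$\delta$-bits in depth $O(\log(1/\delta))$. For irregular activations this can
be done much faster.

\begin{lemma}\label{lem:clean}
Let $0<\delta\le\eta_0$. There is an $S$-network $[0,1]\to[0,1]$ of width one
that turns $\eta_0$-bits into the corresponding $\delta$-bits and has depth
\begin{enumerate}
\item one, if $S$ satisfies no H\"older condition on $[0,1]$;
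\item $O(\log\log(1/\delta))$, if we are not in the copying case.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p<q$ with $S(p)<S(q)$, define the rescaling
\[
S_{p,q}(t)=\frac{S(p+t(q-p))-S(p)}{S(q)-S(p)},\qquad 0\le t\le1 .
\]

(1) Let $\mu(t,r)=S(t+r)-S(t-r)$. If $\mu(t,r/3)\le(1-\delta)\mu(t,r)$ held for
all $t\in[0,1]$ and $0<r\le\rho$, iteration would give a H\"older condition.
So the inequality fails for some $t$ and $r$. Then $S_{t-r,t+r}$ is at most
$\delta$ on $[0,\frac13]$ and at least $1-\delta$ on $[\frac23,1]$.

(2) There is an integer $M\ge3$ such that no rescaling is within $3/M$ of the
identity. Define $\kappa>0$ by $M^{-\kappa}=1-1/M$. Divide any interval
$I\subset[0,1]$ into $M$ equal parts. We claim that, on one of the $M-2$ inner
parts, the increase of $S$ is at most $M^{-1-\kappa}$ times its increase on
$I$. Otherwise the rescaling $R$ associated with $I$ satisfies
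\[
R(t)\ge\frac{l-1}{M}\Big(1-\frac1M\Big)\ge t-\frac3M
\qquad\text{for }\ \frac lM\le t\le\frac{l+1}M,\quad 0\le l<M .
\]
By symmetry $R(t)\le t+3/M$, contrary to the choice of $M$.

Applying the claim repeatedly gives nested closed intervals $I_k$ with a common
point $p$. The increase of $S$ on $I_k$ is $O(|I_k|^{1+\kappa})$, and $p$ is at
distance at least $|I_k|/M$ from both ends of $I_k$. Hence
$|S(t)-S(p)|=O(|t-p|^{1+\kappa})$.

Every interval contains such a point, so we can choose two of them with
$S(p)<S(q)$. For all sufficiently small $\eta$, the map $S_{p,q}$ turns
$\eta$-bits into $\eta^{1+\kappa/2}$-bits. It remains to apply a fixed
comparator and then iterate $S_{p,q}$.
\end{proof}

We shall combine this lemma with an elementary estimate. If $T$ maps are
$\alpha$-H\"older in the maximum norm, with $\alpha<1$ and constant $K\ge1$,
then their composition has modulus of continuity at most
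\begin{equation}\label{eq:holder}
K^{1/(1-\alpha)}\,\delta^{\alpha^T}.
\end{equation}

\section{Uniform Approximation through Boolean Circuits}

A continuous network cannot read the digits of every input correctly. The next
theorem shows that uniform approximation is nevertheless possible. We write
numbers in $G_m=[0,1]\cap2^{1-m}\mathbb Z$ as $\sum_{j=1}^m b_j2^{1-j}$ with
binary digits $b_j$.

\begin{theorem}\label{th:circuit}
Let $\sigma$ be admissible, let $m\ge2$, and let $f:[0,1]^n\to[0,1]$. Suppose
that a Boolean circuit of width $w$ and depth $T$ computes a map
$Y:G_m^n\to G_m$ such that
\[
|Y(\mathbf z)-f(\x)|\le\eps\quad\text{whenever}\quad
\max_i|x_i-z_i|\le2^{1-m}.
\]
Then there is an IC--MLP $H$ of width at most $C(w+m)$ and depth at most
$C(T+m^2)$ with
\[
\|f-H\|\le2(n+1)\eps+2^{-m}.
\]
For fixed $\sigma$, the constant $C$ is bounded by a polynomial in $n$.
\end{theorem}

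\begin{proof}
We prove slightly more. Any digital block for $Y$ can be used. The network
consists of $n+1$ parallel copies of this block, with $n+1$ carried values
alongside, and at most $Cm^2$ further layers of width at most $Cm$.

\head{Reading digits.}
Put $\gamma=2^{-m}/(10(n+1))$ and $\eta=\min\{\eta_0,\gamma/(4nm)\}$. Let
$y\in[0,1)$ be an affine function of $\x$. For $j=1,\dots,m$ in turn, compute
\begin{equation}\label{eq:adc}
\begin{gathered}
t_j=y-\sum_{l<j}2^{-l}a_l-2^{-j},\qquad a_j=\Theta_\eta(t_j),\\
\phi_j=\Theta_\eta(t_j+3\gamma)-\Theta_\eta(t_j-3\gamma),
\end{gathered}
\end{equation}
carrying the earlier $a_l$ and $\phi_l$. This is the only use of input
connections. All $a_j$ and $\phi_j$ lie in $[0,1]$.

Let $\Delta(y)$ be the distance from $y$ to $\{l2^{-m}:0<l<2^m\}$. As long as
the earlier $a_l$ are $\eta$-bits representing the digits of $y$, the number
$y-t_j$ is within $\eta$ of the midpoint of the dyadic interval of length
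$2^{1-j}$ containing $y$. Induction on $j$ gives the following.
\begin{itemize}
\item If $\Delta(y)\ge\gamma$, all $a_j$ are $\eta$-bits representing the digits
of $y$.
\item If $\Delta(y)\ge5\gamma$, then moreover all $\phi_j\le\eta$.
\item If $\Delta(y)<\gamma$, write the nearby grid point as $l2^{-j}$ with $l$
odd. The first $j-1$ digits are read correctly, so $|t_j|\le\gamma+\eta$ and
$\phi_j\ge1-2\eta$.
\end{itemize}

\head{Shifted copies.}
For $e=0,\dots,n$, apply \eqref{eq:adc} to the numbers
$y_{e,i}=x_i/2+10\gamma e$, $1\le i\le n$. Call $e$ \emph{valid} if
$\Delta(y_{e,i})\ge\gamma$ for all $i$. In that case the digits represent a point
$\mathbf z_e\in G_m^n$ whose coordinates are within $2^{1-m}$ of those of $\x$.
Feed the digits to the $e$-th copy of the block, and denote its outputs by
$b_{e,1},\dots,b_{e,m}\in[0,1]$.

Also compute $u_e=\Theta_\eta(\frac12-\sum\phi)$, where the sum runs over the
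$nm$ values $\phi_j$ belonging to $e$. If $e$ is invalid, then $u_e\le\eta$. For
each $i$, the numbers $y_{e,i}$ are spaced $10\gamma$ apart modulo $2^{-m}$, so
at most one of them has $\Delta<5\gamma$. There are only $n$ coordinates.
Hence some $e^*$ has $\Delta(y_{e^*,i})\ge5\gamma$ for all $i$, and
$u_{e^*}\ge1-\eta$.

\head{Combining the copies.}
Let $\Pi:D^{n+2}\to D$ be a balanced binary tree of gates $g$, with unused
leaves set to $1$. By \eqref{eq:g}, it vanishes if any argument is zero and
equals one if all arguments are one. Define
\[
\nu_e(b,\mathbf u)=\Pi(b,1-u_0,\dots,1-u_{e-1},1,\dots,1)\quad(0\le e\le n+1),
\]
and put $\mu_e=\nu_e-\nu_{e+1}$. Then $|\mu_e|\le\frac32$, and
\begin{equation}\label{eq:mu}
\begin{gathered}
\mu_e(0,\mathbf u)=0,\qquad \mu_e(b,\mathbf u)=0\ \text{ if }u_e=0,\\
\sum_{e=0}^n\mu_e(1,\mathbf u)=1\ \text{ if some }u_e=1 .
\end{gathered}
\end{equation}

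Choose $\delta\le\eta_0$ so that changing the arguments of $\Pi$ by at most
$\delta$ changes its value by less than $2^{-m}/(4(n+1))$. Pass every $b_{e,j}$
and $u_e$ through a network $[0,1]\to[0,1]$ that turns $\eta_0$-bits into
$\delta$-bits, keeping the same names. If $S$ is not H\"older, this takes one
layer by Lemma~\ref{lem:clean}. If it is H\"older, then \eqref{eq:holder}
allows $\log(1/\delta)\le Cm$, because $\Pi$ has depth $O(\log 2n)$, and a
comparator suffices. Finally, put
\begin{equation}\label{eq:H}
H(\x)=\sum_{e=0}^n\sum_{j=1}^m2^{1-j}\mu_e(b_{e,j},\mathbf u).
\end{equation}

Fix $\x$. Replace $b_{e,j}$ by the exact digit for valid $e$, replace $u_e$ by
$0$ for invalid $e$, and replace $u_{e^*}$ by $1$. This changes \eqref{eq:H} by
less than $2^{-m}$. By \eqref{eq:mu}, the new value is
\[
\sum_{e\text{ valid}}\lambda_eY(\mathbf z_e),\qquad\text{where}\quad
\sum_{e\text{ valid}}\lambda_e=1,\quad|\lambda_e|\le\tfrac32 .
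\]
It is within $2(n+1)\eps$ of $f(\x)$, as required.
\end{proof}

\section{Approximation Rates}

\subsection{Storing Tables}

Circuits alone do not give the optimal rate. We also need to store a long word
in a single weight.

\begin{lemma}\label{lem:code}
Let $Q=2^\Lambda$ with an integer $\Lambda\ge4$, and let at most $Q$ words
$\omega\in\{0,1\}^B$ be given. There are maps $\Psi_1,\dots,\Psi_B$ of $[-1,2]$
into itself, and codes $r_\omega\in[0,1]$ lying in an interval of length
$Q^{-2}$, such that
\begin{equation}\label{eq:read}
(2\omega_b-1)\Big(\Psi_b\circ\dots\circ\Psi_1(r)-\frac12\Big)\ge\frac1{50}
\qquad(1\le b\le B)
\end{equation}
for $r=r_\omega$. The maps are $S$-networks of absolutely bounded width, each
lasts at least $2\Lambda$ ticks, and their total depth is
$O((B+\Lambda)\Lambda)$. In the copying case, \eqref{eq:read} holds whenever
$|r-r_\omega|\le8^{-B-\Lambda}/100$.
\end{lemma}

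\begin{proof}
\noindent\textbf{Without copying.}
The function $F(r)=\Theta(r-\frac14)-\Theta(r-\frac34)$ maps $[-1,2]$ into
$[0,1]$. The image of each of $I_0=[\frac18,\frac38]$ and
$I_1=[\frac58,\frac78]$ contains $I=[\frac18,\frac78]$. Put
$\Psi=F^{2\Lambda}$.

Taking preimages successively, we find for each itinerary of length $2\Lambda$
through $I_0,I_1$ a closed interval that follows it and is mapped by $\Psi$
onto $I$. These $Q^2$ intervals are disjoint, so one of them satisfies
\begin{equation}\label{eq:Istar}
I^*\subset I,\qquad|I^*|\le Q^{-2},\qquad\Psi(I^*)=I .
\end{equation}
Also $\Psi(I_0)$ and $\Psi(I_1)$ contain $I$. Hence there is $r_\omega\in I^*$
with $\Psi^b(r_\omega)\in I_{\omega_b}$ for all $b$. Take $\Psi_b=\Psi$.

\head{With copying.}
Let $\eta=\min\{\eta_0,10^{-3}Q^{-2}\}$ and
\[
F(r)=4r+4-\sum_{l=-3}^{8}\Theta_\eta(4r-l).
\]
This approximates the fractional part of $4r$. It has depth $O(\Lambda)$ and
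maps $[-1,2]$ into $[-13\eta,1+13\eta]$. For $l\in\{1,2\}$ and
$v\in V_l=[l+0.1,l+0.9]$, we have
\[
F(v/4)=v-l-e_l(v),
\]
where $e_l$ is nondecreasing, $|e_l|\le12\eta$, and the total increase of $e_l$
is at most $12\eta$. By (F2), the nonregular points of $e_l$ form a relatively
open set of measure at most $24\eta$. Summing over its components, we see that
its image $E_l$ under $v\mapsto F(v/4)$ has measure at most $36\eta$.

Prefix $\Lambda$ zeros to every word. We construct all orbits simultaneously,
backwards from the point $\frac12$. Suppose that the current points
$y_\omega$ lie in $[\frac14,\frac34]$, and let $l_\omega-1$ be the letter to be
encoded next. Since $36\eta Q<\frac1{20}$, there is a single
$\xi\in[0,\frac1{20}]$ such that $y_\omega-\xi\notin E_{l_\omega}$ for all
$\omega$. By the intermediate value theorem, there is $y'_\omega$ with
\[
F(y'_\omega)+\xi=y_\omega,\qquad 4y'_\omega-l_\omega\in[0.15,0.85].
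\]
The point $y'_\omega$ lies in $[\frac14,\frac34]$, on the side of $\frac12$
prescribed by the letter, and at distance more than $\frac1{30}$ from
$\frac12$. Since $4y'_\omega$ is regular,
\[
|F(r)-F(y'_\omega)|\le8|r-y'_\omega|\qquad\text{if }|r-y'_\omega|\le\tfrac1{100}.
\]
After $B+\Lambda$ steps we obtain the codes $r_\omega$, with the asserted
stability.

In the last $\Lambda$ steps all words use the same branch. Each such step
replaces the diameter $h$ of the set of points by at most $(h+12\eta)/4$. The
final diameter is at most $4^{-\Lambda}/2+4\eta\le Q^{-2}$. In forward order,
let $\Psi_1$ consist of the first $\Lambda$ maps $F+\xi$, and let each later
$\Psi_b$ be the next map. Pad with identity neurons where necessary.
\end{proof}

\begin{lemma}\label{lem:table}
Let $W,L,B$ be powers of two, and let $Q=2^\Lambda=16W^2LB$. Every Boolean
function of $\log_2(W^2LB)$ bits has a digital block consisting of
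$O(L\Lambda)$ layers of width $O(W+\Lambda)$ and $O((L+B+\Lambda)\Lambda)$
layers of width $O(\Lambda)$.
\end{lemma}

\begin{proof}
Regard the input as an address $(i,j,t,b)$ with $1\le i,j\le W$, $1\le t\le L$
and $1\le b\le B$. Each triple $(i,j,t)$ determines a word of length $B$. Let
$r_{ijt}\in[r_0,r_0+Q^{-2}]$ be its code from Lemma~\ref{lem:code}, where
$r_0\in[0,1]$.

We first build a network that is defined for all inputs in $[0,1]$ and is
correct on exact bits. The input bits are carried throughout. Let $p_{it}$ be
the indicator that the first and third parts of the address are $i$ and $t$,
and let $q_j$ be the indicator that its second part is $j$. Each is computed by
a chain of at most $\Lambda$ gates $g$, timed to end when the value is needed.
These values always lie in $D$, and they are exact on exact bits.

\head{Choosing the stored numbers.}
We have $g(\frac78,1)-g(\frac18,1)\ge\frac34$. Hence there is an interval
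$A\subset[\frac18,\frac78]$ of length $1/Q$ whose image under $g(\cdot,1)$
contains an interval $[g_0,g_0+1/Q]$. Choose $y_{ijt}\in A$ with
\[
r_0+Q^{-1}\big(g(y_{ijt},1)-g_0\big)=r_{ijt}.
\]

\head{Loading.}
In $L$ rounds we produce numbers $z_1,\dots,z_W\in[0,1]$ such that, on an exact
address with first part $i$ and third part $t$, we have $z_j=y_{ijt}$ for all
$j$. Round $t$ uses only $p_{1t},\dots,p_{Wt}$.

In the copying case, fix $a\in A$ and accumulate
\[
z_j=a+\sum_{t=1}^L\sum_{i=1}^W(y_{ijt}-a)\,p_{it}.
\]
The sum has modulus at most $5WL/(4Q)<\frac18$, so $z_j\in[0,1]$.

Otherwise, use the map $\Psi$ from \eqref{eq:Istar}. It has a fixed point
$a\in I^*$, and there are $y'_{ijt}\in I^*$ with
$\Psi^{L-t+1}(y'_{ijt})=y_{ijt}$. Start from $z_j=a$, and in round $t$ perform
\[
z_j\longleftarrow\Psi\Big(z_j+\sum_{i=1}^W(y'_{ijt}-a)\,p_{it}\Big).
\]
The argument always lies in $[-1,2]$. On an exact address, $z_j$ equals $a$
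until the selected round and then follows the orbit of $y'_{ijt}$. A round lasts
$2\Lambda$ ticks, during which the next indicators are computed in parallel. In
particular, $z_j$ never has to be copied.

\head{Selecting and decoding.}
Immediately after the last round, compute
\[
r=r_0+Q^{-1}\Big(\sum_{j=1}^Wg(z_j,q_j)-g_0\Big).
\]
This always lies in $[-1,2]$. By \eqref{eq:g}, it equals the selected code on an
exact address. From here on the width is $O(\Lambda)$.

Apply $\Psi_1,\dots,\Psi_B$ to $r$, and read each successive value with
$\Theta(\,\cdot-\frac12)$. While $\Psi_b$ runs, Boolean gates test whether the
last part of the address is $b$. Take the AND of this test with the letter read,
and keep a running OR. On exact inputs the result is an $\eta_0$-bit
representing the required entry. The depth so far is
$T=O((L+B+\Lambda)\Lambda)$.

\head{Inexact inputs.}
It remains to find $\delta$ such that the output is within $\frac14$ of the
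entry on $\delta$-bits, and such that $\eta_0$-bits can be turned into
$\delta$-bits in depth $O(T)$. Placing this conversion first and
$\Theta(\,\cdot-\frac12)$ last then gives the block. There are three cases.

Suppose that $S$ is not H\"older on $[0,1]$. Some $\delta>0$ works by
continuity, and one layer reaches it by Lemma~\ref{lem:clean}(1).

Suppose that $S$ is $\alpha$-H\"older, $\alpha<1$, and we are not in the copying
case. All arguments of $S$ above lie in $[0,1]$, and the sum of the moduli of
the weights entering each neuron is bounded by a constant. By \eqref{eq:holder}
we may take $\delta=\exp(-C\alpha^{-T})$. Lemma~\ref{lem:clean}(2) reaches this
accuracy in depth $O(T)$.

Finally, suppose that $S$ is H\"older and we are in the copying case. By
\eqref{eq:corner}, the errors in $p_{it}$ and $q_j$, and hence in $z_j$, are at
most $K^\Lambda\delta$. The error in $r$ is at most $C(K^\Lambda\delta)^\beta$,
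where $\beta>0$ is a H\"older exponent of $g$. By the last assertion of
Lemma~\ref{lem:code}, we may take $\log(1/\delta)=O(B+\Lambda)$, and a
comparator suffices.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{th:main}
Let $\sigma$ be admissible, $n\ge1$ and $s>0$. There is $C=C(\sigma,n,s)$ such
that the following hold for every $f\in\mathcal H^s_n$.
\begin{enumerate}
\item For all integers $W,L\ge1$, with $\ell=\log_2(2WL)$, there is an IC--MLP
$H$ of width at most $C(W+\ell)$ and depth at most $C(L+\ell)\ell^2$ such that
\[
\|f-H\|\le C\,(WL)^{-2s/n}.
\]
\item For $0<\eps\le\frac1{10}$, there is an IC--MLP $H$ with at most
$C\eps^{-n/(3s)}\log^3(1/\eps)$ neurons such that $\|f-H\|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $f$ by $(f+1)/2$, assume that $0\le f\le1$. Let $W,L,B,\Lambda$ be as
in Lemma~\ref{lem:table}. Let $M=2^a$ be the largest power of two with
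$M^n\le W^2LB$, and put $m=\lceil a\max\{s,1\}\rceil+2=O(\Lambda)$.

Divide $[0,1]^n$ into $M^n$ equal cubes. In each cube take the Taylor polynomial
of $f$ of degree $\lceil s\rceil-1$ at the lowest corner, and round its
coefficients to multiples of $2^{-m}$. It approximates $f$ on the cube within
$O(M^{-s})$. Its coefficients are described by $O(m)$ bits, and each of these
bits is a Boolean function of the $na$ bits that identify the cube.

Given $\mathbf z\in G_m^n$, determine a cube containing it. Retrieve the
coefficients by $O(m)$ successive applications of Lemma~\ref{lem:table},
carrying the other bits alongside. Evaluate the polynomial at $\mathbf z$, and
let $Y(\mathbf z)$ be a nearest point of $G_m$. Apart from the tables, this takes
a bounded number of arithmetic operations on $O(m)$-bit integers. The schoolbook
algorithms give a circuit of width $O(m)$ and depth $O(m^2)$.

If $\max_i|x_i-z_i|\le2^{1-m}$, then
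\[
|Y(\mathbf z)-f(\x)|=O\big(M^{-s}+2^{-m\min\{s,1\}}\big)=O\big((W^2LB)^{-s/n}\big).
\]
The construction in Theorem~\ref{th:circuit} gives a network with uniform error
of the same order. It has $O(L\Lambda^2)$ layers of width $O(W+\Lambda)$ and
$O((L+B+\Lambda)\Lambda^2)$ layers of width $O(\Lambda)$.

For (1), round $W$ and $L$ up to powers of two and take $B=L$. For (2), take
$L=1$ and $B=W$. The error is then $O(W^{-3s/n})$ and the number of neurons is
$O(W\Lambda^3)$. Choose $W$ of order $\eps^{-n/(3s)}$.
\end{proof}

\head{Remark.}
Neither exponent can be improved for the class of admissible activations.
ReLU is admissible. A ReLU architecture with $p$ parameters, $d$ layers and $N$
neurons, with arbitrary skip connections, has VC dimension $O(pd\log p)$ and
also $O(pN)$ \cite{BHLM}. A class that approximates $\mathcal H^s_n$ within a
small $\eps$ shatters a grid of order $\eps^{-n/s}$ points, as one sees by
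approximating sums of disjoint bumps of heights $\pm2\eps$. For IC--MLPs of
width $w$ and depth $d$ we have $p=O(w^2d)$. All IC--MLPs with $N$ neurons embed
in one complete acyclic architecture with $p=O(N^2)$. Hence
\[
\eps^{-n/s}=O\big(w^2d^2\log(2wd)\big),\qquad \eps^{-n/s}=O(N^3).
\]
There is no such lower bound for each individual admissible activation, since
some of them give universal networks of fixed size \cite{MP}.

\section{Comparison with Standard MLPs}

\subsection{Activations with a Nonzero Derivative}

\begin{theorem}\label{th:narrow}
Let $\sigma$ be admissible and have a finite nonzero derivative at some point.
Then Theorems~\ref{th:circuit} and~\ref{th:main} hold for standard MLPs.
Moreover, for $f\in\mathcal H^s_n$ and $0<\eps\le\frac1{10}$ there is a standard
MLP $H$ with $\|f-H\|\le\eps$ and
\[
\text{width at most } C_0n,\qquad
\text{depth at most } C\eps^{-n/(2s)}\log^2(1/\eps).
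\]
Here $C_0$ is an absolute constant and $C=C(\sigma,n,s)$.
\end{theorem}

\begin{proof}
We are in the copying case, so $n$ identity neurons per layer replace the input
connections. This proves the first assertion. For the second, take $W=1$ and
$B=L$ of order $\eps^{-n/(2s)}$ in the proof of Theorem~\ref{th:main}. We show
that each of the $n+1$ copies can be run at absolutely bounded width.

\head{Packing bits.}
Store $w=O(\Lambda)$ values $a_j\in[0,1]$ in one identity neuron as
$R=\sum_j2^{-j}a_j$. Put $\gamma=2^{-w-2}$ and $\eta=\min\{\eta_0,\gamma/2\}$.
If the $a_j$ are $\eta$-bits, then $R+2^{-w-1}$ is at distance at least $\gamma$
from $2^{-w}\mathbb Z$. Procedure \eqref{eq:adc}, with $w$ in place of $m$,
therefore recovers them one after another. It has depth $O(w^2)$, and it has
bounded width if we keep only the partial sum and the digits currently needed.

To simulate a layer of a circuit, recover the inputs of each gate in turn,
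evaluate the gate with $\Theta_\eta$, and add the result with its weight $2^{-j}$
to a new register. This takes depth $O(w^3)$, and every step is defined for
arbitrary $a_j\in[0,1]$. All the arithmetic thus takes depth $O(\Lambda^5)$.

The digits of the input are packed as they are read, and the $\phi_j$ are summed
in a separate identity neuron. The $u_e$, after their errors are reduced, are
held in identity neurons. The terms of \eqref{eq:H} are computed one at a time,
at width $O(n)$, and accumulated.

\head{Tables.}
An address is now a pair $(t,b)\in\{1,\dots,L\}^2$. Recover its bits in turn,
sharpen each with a comparator, and sum them with their binary weights. This
gives $\tilde t,\tilde b\in[1,L]$, which are within
$\delta=8^{-L-\Lambda}/(400L)$ of $t,b$ when the stored bits are valid. The
depth is $O((L+\Lambda)\Lambda)$.

Let $r_1,\dots,r_L$ be the codes from Lemma~\ref{lem:code}, and now let $\eta$ be
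as in the copying case of that lemma. By (F2), there is
$\zeta\in[\frac14,\frac34]$ such that $k+\zeta$ is regular for $\Theta_\eta$ on
$[k+\frac18,k+\frac78]$ for every integer $k$ with $|k|<L$. Indeed, the excluded
set has measure at most $4L\eta$. Consider
\[
P(y)=\sum_{l=1}^Lv_l\,\Theta_\eta(y-l+\zeta).
\]
The matrix of the system $P(t)=r_t$, $1\le t\le L$, differs entrywise by at most
$\eta$ from the lower triangular matrix of ones. The inverse of the latter has
norm at most $2$ on $\ell^\infty$. Since $L\eta\le\frac14$, the system has a
solution with $|v_l|\le4$.

For any $y\in[1,L]$, all but at most one of the comparators in $P(y)$ are within
$\eta$ of $0$ or $1$. Thus $P(y)$ is within $8L\eta$ of a convex combination of
codes, and so lies in $[-1,2]$. By regularity,
$|P(\tilde t)-r_t|\le4L\delta$ on valid bits, which is the accuracy required in
Lemma~\ref{lem:code}.

Compute $P(\tilde t)$ term by term and decode as before. At step $k$, test the
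address with $\Theta(\tilde b-k+\frac12)$ AND $\Theta(k+\frac12-\tilde b)$.
Including repacking, one table takes bounded width and depth
$O(L\Lambda+\Lambda^3)$. There are $O(\Lambda)$ tables, so the total depth is
$O(L\Lambda^2+\Lambda^5)=O(L\Lambda^2)$.
\end{proof}

\subsection{General Admissible Activations}

\begin{theorem}\label{th:compare}
Let $0<\eps\le\frac1{10}$.
\begin{enumerate}
\item If $\sigma$ is admissible and $s\ge1$, every $f\in\mathcal H^s_n$ is
approximated within $\eps$ by a standard MLP with at most
\[
C(\sigma,n,s)\,\eps^{-\max\{n/(3s),\,1\}}\log^3(1/\eps)
\]
neurons.
\item There is a continuous nondecreasing $\sigma$, independent of $\eps$, equal
to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with the following property.
The function $x_1^2$ is approximated within $\eps$ by an IC--MLP with
$O(\log^3(1/\eps))$ neurons. Every standard MLP that does so, whatever its depth,
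has at least $c_1/(\eps\log(1/\eps))$ neurons in its first layer, where $c_1>0$
is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Upper bound.}
Only \eqref{eq:adc} has to be replaced. Take $\gamma$ as in
Theorem~\ref{th:circuit} and $\eta=\min\{\eta_0,\gamma/(4n2^m)\}$. Starting in
the first layer, compute in parallel
\[
\Theta_\eta(y-l2^{-m}),\qquad\Theta_\eta(y-l2^{-m}\pm3\gamma)\qquad(0<l<2^m).
\]
The $j$-th digit of $y$ equals
$\sum_{0<l<2^j}(-1)^{l-1}\mathbf 1_{\{y\ge l2^{-j}\}}$. If $\Delta(y)\ge\gamma$,
the corresponding sum of comparators is within $\frac14$ of this digit, and one
more comparator gives an $\eta$-bit. Define one value $\phi$ for each grid point
as the difference of its two shifted comparators, and define $u_e$ as before. The
properties used in Theorem~\ref{th:circuit} are unchanged. This costs $O(m2^m)$
neurons. For $s\ge1$, the parameters in Theorem~\ref{th:main}(2) satisfy
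$2^m=O(1/\eps)$, which proves (1).

\head{Separation.}
Put $\ell_0=1$ and $\ell_k=2^{-2^k}$ for $k\ge1$, so that
$\ell_{k+i}\le\ell_k\ell_i$. Construct a Cantor set $Z\subset[0,1]$ by keeping,
in each interval of generation $k-1$, its two end intervals of length $\ell_k$.
Let $\sigma$ be the distribution function of the measure that gives mass $2^{-k}$
to each interval of generation $k$. It is admissible and locally constant off
$Z$. Theorem~\ref{th:circuit}, applied to schoolbook multiplication, gives an
IC--MLP for $x_1^2$ of width $O(\log(1/\eps))$ and depth $O(\log^2(1/\eps))$.

Let $U$ be any interval of length $\lambda>0$, and let $R\ge2$ be an integer. Let
$k\ge0$ be minimal with $\ell_k\le\lambda$. Then $U$ meets at most four intervals
of generation $k$: for $k\ge1$ it meets at most two of generation $k-1$, as these
are longer than $U$. Let $i\ge1$ be minimal with $\ell_i\le1/R$, so that
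$2^i\le2\log_2R$. The set $Z\cap U$ is covered by $4\cdot2^i$ intervals of length
at most $\lambda/R$. If $U$ is divided into $R$ equal closed parts, $Z$ therefore
meets at most $24\log_2R$ of them.

Now restrict a standard MLP to the segment $x_1\in[\frac12,1]$,
$x_2=\dots=x_n=0$, and divide the segment into $R$ equal parts. Each neuron of the
first layer is nonconstant on at most $24\log_2R$ parts. If $24N_1\log_2R<R$, the
whole network is constant on one part. The function $x_1^2$ varies there by at
least $1/(2R)$, so the error is at least $1/(4R)$. For
$R=\lfloor1/(5\eps)\rfloor$ this exceeds $\eps$. Hence $N_1\ge R/(24\log_2R)$.
\end{proof}

A positive multiple of $x_1^2$ belongs to $\mathcal H^s_n$. Part (2) and the
remark after Theorem~\ref{th:main} therefore show that the exponent in part (1)
cannot be lowered for the class of admissible activations.

\section{Discussion and Conclusions}

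The optimal rates of deep ReLU networks do not depend on corners, curvature or
saturation of the activation. With input connections, one interval on which the
activation is nonlinear and monotone, or nonlinear and Lipschitz, suffices. If
the activation has a nonzero derivative somewhere, these connections can be
replaced by $n$ neurons per layer. For general admissible activations and
$s\ge1$, they improve the guaranteed exponent of the neuron count exactly when
$3s>n$.

The results have limitations. We do not bound the size or precision of the
weights, the constants depend on the activation, and the logarithmic factors have
not been optimized. Our hypothesis is also stronger than the bare continuity and
nonlinearity assumed in \cite{Ism}. It excludes activations whose difference
quotients are unbounded in both directions on every interval where they are not
affine. Some of these are covered indirectly: a Weierstrass function
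$\sigma(t)=\sum_{k\ge0}a^k\cos(b^kt)$ satisfies $\sigma(t)-a\sigma(bt)=\cos t$,
and so inherits all the upper bounds for the cosine. Whether
Theorem~\ref{th:main} holds for every continuous nonlinear activation remains
open.

\end{document}
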